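\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Differentially Private Distributed Nonconvex Optimization from a Single Release: Near-Minimax Rates for Data-H\"older Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
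\maketitle

\begin{abstract}
This paper studies distributed nonconvex empirical risk minimization over directed graphs with a common root. Each of $n$ agents uses its $D$ samples only once, through an $\eps$-locally differentially private message ($\eps\le1$) that does not depend on the loss. The samples lie in $[0,1]^r$, and the gradient is Lipschitz in the model and $\tau$-H\"older in the sample. Let $M=\sqrt nD\eps\ge1$. A private measure that approximates all such gradients uniformly has error at least of order $M^{-\tau/r}$. We show that optimization is not subject to this barrier. Our algorithm post-processes Laplace-perturbed multiscale histograms and, after sufficiently many iterations, reaches an expected gradient norm of order $M^{-\min\{1,2\tau/r\}}$, up to factors polylogarithmic in $nD$. This bound is independent of the model dimension and does not require bounded gradients, and the privacy budget stays $\eps$ over infinitely many iterations. The key is a theorem on data reuse: from one $p$-dimensional Gaussian observation with bounded mean, any number $K\ge p$ of adaptive linear queries can be answered with an average mean square error that exceeds the noise level of one fixed query only by logarithmic factors independent of $K$. The rate is optimal up to logarithms among all protocols whose messages do not depend on the loss, among all interactive protocols if $r\le2\tau$, and among all one-round protocols that know the loss if $D\le M^{\tau/r}$ and $M$ is large.
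\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} optimization lets a network of agents fit one model to data that stay with their owners. Over directed graphs, a standard tool is gradient tracking, in which an auxiliary variable follows the global gradient \cite{pu}. Since the exchanged variables reveal information about the data, they are often perturbed so as to satisfy differential privacy \cite{dr}. Each perturbed gradient then uses part of the privacy budget, and the main difficulty is to keep the total finite as the iterations go on.

Chen, Wang and Zhang \cite{cwz} address this difficulty for offline datasets and directed graphs with a common root. They replace bounded gradients by H\"older continuity of the gradient in the data sample, and give conditions for convergence together with a finite cumulative budget. Their conditions require the number of distinct samples used per iteration to tend to infinity, so the datasets must grow with the iteration number. For fixed datasets, the interactive method of \cite{lgr} has an explicit error, which grows with the model dimension $d$. A curator who keeps access to the raw data can answer many adaptive queries \cite{ullman,nt}, including gradient queries with an error free of $d$ on finite data domains \cite{ghazi}.

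\begin{table}[t]
\centering
\caption{Comparison with existing works ($M=\sqrt nD\eps$; logarithmic factors omitted)}\label{tab}
\begin{tabular}{lllll}
\toprule
 & Data access & Privacy & Gradient norm & Setting\\
\midrule
\cite{cwz} & Every iteration & Pure, local & Tends to $0$ & Sampling number, hence $D$, tends to $\infty$\\
\cite{lgr} & Every iteration & Approximate, local & $(\sqrt d/M)^{2/3}$ & Bounded gradients, arbitrary data domain\\
\cite{bsv,hvz,dhz} & Once & Pure or approximate & $M^{-\min\{1,\tau/r\}}$ & Data-H\"older, integer $\tau$, $n=1$\\
{\bf This work} & Once & Pure, local & $M^{-\min\{1,2\tau/r\}}$ & Data-H\"older, any $\tau>0$, $n$ and $d$\\
\bottomrule
\end{tabular}
\end{table}

The most direct way to keep the budget finite is to spend it once. Each agent publishes a private summary and may then delete its data, and all later iterations and learning tasks are free. Non-interactive private learning is studied in \cite{klnrs,stu,wgsx}, where the guarantees for general losses deteriorate quickly with $d$. Linear releases handle a fixed finite family of queries \cite{enu}, but a union bound over a net of models multiplies the noise level by a factor of order $\sqrt d$. Private synthetic data avoid the dependence on $d$. On $[0,1]^r$ they approximate all Lipschitz functions \cite{bsv,hvz}, or all functions of smoothness $\tau$ \cite{dhz}, at the rate $(D\eps)^{-\min\{1,\tau/r\}}$ up to logarithms, and this rate is optimal for uniform approximation.

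A gradient at one fixed point can be estimated much more accurately than that. An optimizer, however, chooses its points by looking at noisy gradients, and in high dimension it can move to where the noise is worst. The question is whether optimization from one release must pay the uniform error, or only the error of one fixed gradient. We prove that, up to logarithms, it pays only the latter. Table~\ref{tab} gives a comparison, and the contributions are as follows.
\begin{itemize}
\item A layered least-squares tracker answers $K\ge p$ adaptive linear queries from one Gaussian observation in $\R^p$ with bounded mean and known variance. Its average mean square error is within logarithmic factors, independent of $K$, of the noise level of one fixed query (Theorem~\ref{th:track}). Plug-in answers can lose a factor of order $p$.
\item For gradients that are Lipschitz in the model and $\tau$-H\"older in data from $[0,1]^r$, one Laplace release per agent gives the error floor $M^{-\min\{1,2\tau/r\}}$ up to logarithms, in every model dimension (Theorem~\ref{th:conv}). For $r\ge2\tau$ this is the square of the uniform rate. The budget is $\eps$ for infinitely many iterations and tasks together (Theorem~\ref{th:priv}).
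\item This rate is minimax up to logarithms among loss-oblivious protocols, among all protocols if $r\le2\tau$, and among all one-round protocols if $D\le M^{\tau/r}$ and $M$ is large (Theorem~\ref{th:low} and Corollary~\ref{cor}). The last case includes the classical local model $D=1$.
\end{itemize}

Section~\ref{s2} formulates the problem. Section~\ref{s3} states the algorithm and the results. Section~\ref{s4} gives examples, and Section~\ref{s5} concludes. The longer proofs are in the appendices.

\emph{Notation.} $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the Euclidean, $\ell_1$ and Frobenius norms, and $\preceq$ is the semidefinite order. $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. $\TV$, $\KL$ and $\chi^2$ are the usual divergences, and $\mathsf H^2(\PP,\PP')=\int(\sqrt{d\PP}-\sqrt{d\PP'})^2$. We use $\TV^2\le\mathsf H^2\le\KL\le\chi^2$ and $2\TV^2\le\KL$ \cite[Sec.~2.4]{tsy}. The letters $c,C$ denote positive constants that depend only on $r$ and $\tau$ and may change between lines.

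\section{Preliminaries and problem formulation}\label{s2}
\subsection{Graph theory}
The agents $1,\dots,n$ communicate over two directed graphs. States travel along the edges of $\mathcal G_{\mathcal R}$, and gradient information travels along the edges of $\mathcal G_{\mathcal C}$.
\begin{assumption}\label{a1}
Some agent $i_0$, called the root, has a directed path to every agent in $\mathcal G_{\mathcal R}$ and a directed path from every agent in $\mathcal G_{\mathcal C}$.
\end{assumption}
\begin{remark}
This is the common-root condition of \cite{pu,cwz}. It is used only to relay messages. Our lower bounds hold even when every message is broadcast.
\end{remark}

\subsection{Problem formulation}
Agent $i$ holds a loss $\ell_i:\R^d\times[0,1]^r\to\R$ and a dataset $\mathcal D_i=(\xi_{i,1},\dots,\xi_{i,D})$. The goal is to find a point with small gradient of
\begin{equation}
F(x)=\frac1{nD}\sum_{i=1}^n\sum_{l=1}^D\ell_i(x,\xi_{i,l}).
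\end{equation}
Write $g_i=\nabla_x\ell_i$. Fix $\tau>0$ and let $q=\lceil\tau\rceil-1$.
\begin{assumption}\label{a2}
There are $L_1,L_2>0$ such that the following hold for all $i$.

(i) For every $\xi$, the map $g_i(\cdot,\xi)$ is $L_1$-Lipschitz.

(ii) For every $x$, the partial derivatives of $g_i(x,\cdot)$ of orders $1,\dots,q$ have norm at most $L_2$, and each partial derivative $\partial$ of order $q$ satisfies $\|\partial g_i(x,\xi)-\partial g_i(x,\xi')\|\le L_2\|\xi-\xi'\|^{\tau-q}$.

(iii) $F^*=\inf F$ is finite. We write $\Delta=F(0)-F^*$.
\end{assumption}
\begin{remark}
For $\tau\le1$, parts (i) and (ii) are \cite[Assumption 2(i)]{cwz} on the unit cube. Gradients may be unbounded, and the losses and datasets may differ arbitrarily between agents.
\end{remark}
The Polyak--\L ojasiewicz condition below is needed only in Theorem~\ref{th:conv}(ii).
\begin{assumption}\label{a3}
For some $\mu\in(0,L_1]$ and all $x$, $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$.
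\end{assumption}

\subsection{Local differential privacy}
The adversary sees all messages. The samples are protected, and the loss functions are not.
\begin{definition}\label{d1}
A \emph{protocol} has finitely many steps. At each step a prescribed agent draws a message from a law determined by its dataset, the earlier messages and the losses. Shared randomness counts as an initial message that does not depend on the data. The list of messages is the \emph{transcript}. The output $\hat x$ is a possibly randomized function of the transcript and the losses.

The protocol is \emph{loss-oblivious} if the laws of the messages do not depend on the losses. It is \emph{one-round} if each agent sends one message, which does not depend on the other agents' messages.
\end{definition}
\begin{definition}\label{d2}
A protocol is \emph{$\eps$-locally differentially private} ($\eps$-LDP) if replacing one sample of one agent changes the probability of any measurable set of transcripts by a factor of at most $e^\eps$.
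\end{definition}
Throughout the paper,
\begin{equation}
0<\eps\le1,\qquad M=\sqrt n\,D\eps\ge1,\qquad \Lambda=\ln(enD).
\end{equation}

{\bf Problem of interest:} Determine how small $\E\|\nabla F(\hat x)\|$ can be made, uniformly in the model dimension $d$, when the data are used only through one $\eps$-LDP release.

\section{Main results}\label{s3}
\subsection{The proposed algorithm}
The first lemma writes every admissible gradient as an almost linear function of one feature vector. For $\tau\le1$ the features form a weighted multiscale histogram. Related multiscale decompositions appear in \cite{bbns,hvz}.
\begin{lemma}\label{l:feat}
Let $J\ge0$ be an integer and $\Sigma_J=\sum_{j=0}^J2^{j(r-2\tau)/3}$. There are $C_0=C_0(r,\tau)$, an integer $N\le C_02^{Jr}$ and a map $w:[0,1]^r\to\R^N$, depending only on $r,\tau,J$, with $\|w(\xi)\|_1\le1$ and the following property. Under Assumption~\ref{a2}(ii), there are matrices $G_i(x)\in\R^{d\times N}$, computed linearly from the values of $g_i(x,\cdot)$ at no more than $N+1$ fixed points, such that for all $x$ and $\xi$,
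\begin{gather}
\|g_i(x,\xi)-g_i(x,0)\|\le C_0L_2,\qquad \|G_i(x)\|_F\le C_0L_2\Sigma_J^{3/2},\label{e:f1}\\
\|g_i(x,\xi)-g_i(x,0)-G_i(x)w(\xi)\|\le C_0L_22^{-J\tau}.\label{e:f2}
\end{gather}
\end{lemma}
\pf See Appendix~\ref{apB}. \done

Laplace noise gives pure privacy, while the tracker needs Gaussian noise. The next lemma connects the two. It is a form of the Laplace-to-Gaussian reduction of \cite{lbp}.
\begin{lemma}\label{l:conv}
For $\sigma>0$ and $\gamma\ge1$, let $\mathcal K(\sigma,\gamma)$ be the law with density proportional to $(\gamma^2+1-z^2/\sigma^2)_+\,e^{-z^2/(2\sigma^2)}$. The sum of independent $\mathrm{Lap}(\sigma/\gamma)$ and $\mathcal K(\sigma,\gamma)$ variables is within total variation distance $e^{-\gamma^2/2}$ of $\mathcal N(0,\sigma^2)$.
\end{lemma}
\pf See Appendix~\ref{apB}. \done

The parameters are
\begin{equation}\label{e:par}
\begin{gathered}
J=\max\Big\{0,\Big\lceil\frac{\log_2(M/\Lambda^2)}{\max\{\tau,r/2\}}\Big\rceil\Big\},\qquad p=nN,\qquad \gamma=\sqrt{2\ln(epM^2)},\\
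\sigma=\frac{2\gamma}{D\eps},\qquad H=\sqrt n,\qquad B=\frac{C_0L_2\Sigma_J^{3/2}}{\sqrt n}.
\end{gathered}
\end{equation}
Let $G(x)=\frac1n[G_1(x),\dots,G_n(x)]\in\R^{d\times p}$ and $\bar g(x)=\frac1n\sum_ig_i(x,0)$. Neither involves the data, and $\|G(x)\|_F\le B$. The method is Algorithm~\ref{alg1}, which calls the tracker in Algorithm~\ref{alg2}.

\begin{algorithm}[ht]
\caption{Private distributed optimization from a single release}\label{alg1}
\begin{algorithmic}[1]
\State Agent $i$ computes $h_i=\frac1D\sum_lw(\xi_{i,l})$ and adds independent $\mathrm{Lap}(2/(D\eps))$ noise to each coordinate. The result $\breve h_i$ is relayed to the root over $\mathcal G_{\mathcal C}$. The data are not used again.
\State The root stacks $\breve h_1,\dots,\breve h_n$ and adds independent $\mathcal K(\sigma,\gamma)$ noise to each coordinate, obtaining $Y\in\R^p$.
\State The root chooses an even $K\ge p$, sets $x_0=0$, and initializes Algorithm~\ref{alg2} with $(Y,\sigma,H,B,K)$.
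\For{$k=0,\dots,K-1$}
\State The root obtains $G(x_k)$ and $\bar g(x_k)$, submits $G(x_k)$ to Algorithm~\ref{alg2}, and receives $\hat g_k$.
\State It sets $y_k=\bar g(x_k)+\mathrm{proj}(\hat g_k)$, where $\mathrm{proj}$ is the projection onto $\{v:\|v\|\le C_0L_2\}$.
\State It sets $x_{k+1}=x_k-y_k/L_1$.
\EndFor
\State The root draws $\hat x$ uniformly from $x_{K/2},\dots,x_{K-1}$ and sends it to all agents over $\mathcal G_{\mathcal R}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Layered least-squares tracker}\label{alg2}
\begin{algorithmic}[1]
\Statex {\bf Initialization:} $S=\lfloor\log_2p\rfloor+2$, $\theta=1/(3S\sigma^2)$, $\Gamma=\sigma^{-2}I_p$, $R=\sigma^{-2}Y$. For $s=1,\dots,S$, set $\lambda_s=2^{1-s}\theta p/(KB^2)$, $Q_s=0\in\R^{p\times p}$ and $m_s=0\in\R^p$.
\Statex {\bf On a query $G\in\R^{d\times p}$:}
\State $W\gets G$.
\For{$s=1,\dots,S$}
\State Let $\Pi_s$ be the orthogonal projector onto the eigenspaces of $Q_s$ with eigenvalues at least $\theta$.
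\State $C_s\gets W(I_p-\Pi_s)$, \quad $W\gets W\Pi_s$, \quad $A_s\gets\sqrt{\lambda_s}\,C_s$.
\State Draw $b_s\sim\mathcal N(A_s\Gamma^{-1}R,\ I_d-A_s\Gamma^{-1}A_s^\top)$.
\State $R\gets R-A_s^\top b_s$, \quad $\Gamma\gets\Gamma-A_s^\top A_s$.
\State $m_s\gets m_s+A_s^\top b_s$, \quad $Q_s\gets Q_s+A_s^\top A_s$, \quad $\hat h_s\gets(H^{-2}I_p+Q_s)^{-1}m_s$.
\EndFor
\State {\bf Return} $\sum_{s=1}^SC_s\hat h_s$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg1} is one-round and loss-oblivious: its transcript is $(\breve h_1,\dots,\breve h_n)$, and everything else belongs to the output rule. If the root knows the losses, line 5 needs no communication. Otherwise it sends $x_k$ over $\mathcal G_{\mathcal R}$ and collects the data-free quantities $G_i(x_k)$ and $g_i(x_k,0)$ over $\mathcal G_{\mathcal C}$. Since $N\le CM^2$, each iteration takes a number of gradient evaluations and matrix operations polynomial in $n,D,d$ for fixed $r,\tau$.
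\end{remark}

\subsection{Convergence analysis}
The key result concerns Algorithm~\ref{alg2} alone, with arbitrary positive parameters $\sigma,H,B$.
\begin{theorem}\label{th:track}
Let $h\in\R^p$, $\|h\|\le H$, $Y\sim\mathcal N(h,\sigma^2I_p)$ and $K\ge p$. Let each query $G^{(k)}\in\R^{d\times p}$ be a measurable function of $h$ and the earlier answers $\hat g_0,\dots,\hat g_{k-1}$, with $\|G^{(k)}\|_F\le B$. Then Algorithm~\ref{alg2} is well defined, and
\begin{equation}\label{e:track}
\frac1K\sum_{k=0}^{K-1}\E\|\hat g_k-G^{(k)}h\|^2\le18\,\sigma^2B^2\,(\log_2p+2)^2\Big(1+\ln\Big(1+\frac{H^2}{\sigma^2}\Big)\Big).
\end{equation}
\end{theorem}
\pf See Appendix~\ref{apC}. \done
\begin{remark}
One fixed query of Frobenius norm $B$ has plug-in mean square error $\sigma^2B^2$. Thus adaptivity costs only logarithms, and neither $K$ nor $d$ appears in the bound. Adaptive data analysis usually controls the worst query \cite{dfhprr}, for which the mean square error in high-dimensional Gaussian models grows like $\sqrt K$ \cite{rz,wlf}. Theorem~\ref{th:track} controls the average, which is all that a descent method needs.
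\end{remark}
\begin{remark}
The observation $Y$ holds precision $\sigma^{-2}$ in each direction, and lines 5 and 6 spend it on exactly fresh measurements. This is Gaussian data fission \cite{ry,ldwr}, applied adaptively as in \cite{st}. The least-squares estimate we use is classical \cite{lw}, and layered regression appears in \cite{auer}. The new step is the treatment of exhausted directions. A layer that has used its share of precision in a direction passes that direction to the next layer. A trace bound limits the dimension of what is passed, so the next layer can measure at half the rate with comparable accuracy. After $S$ layers nothing is left.
\end{remark}
Define
\begin{equation}\label{e:psi}
\psi=\begin{cases}(\Lambda^2/M)^{2\tau/r},&r>2\tau,\\ \Lambda^{7/2}/M,&r=2\tau,\\ \Lambda^2/M,&r<2\tau.\end{cases}
\end{equation}
\begin{theorem}\label{th:conv}
Fix any $d$, losses and datasets satisfying Assumption~\ref{a2}, and let Assumption~\ref{a1} hold. For every even $K\ge p$, Algorithm~\ref{alg1} has the following properties.

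(i) $\E\|\nabla F(\hat x)\|^2\le4L_1\Delta/K+CL_2^2\psi^2$.

(ii) If Assumption~\ref{a3} also holds, then $\E F(\hat x)-F^*\le(1-\mu/L_1)^{K/2}\Delta+CL_2^2\psi^2/\mu$.
\end{theorem}
\pf See Appendix~\ref{apD}. \done
\begin{remark}
The error floors do not involve $d$, $K$, $L_1$ or $\Delta$. The same release can serve any number of tasks, by repeating lines 2--9 for each. Theorem~\ref{th:conv} then applies to every task whose losses are chosen independently of the privacy noise.
\end{remark}

\subsection{Privacy analysis}
\begin{theorem}\label{th:priv}
Algorithm~\ref{alg1} is $\eps$-LDP. The bound in Definition~\ref{d2} also holds for the joint law of the release and all variables computed in lines 2--9, over any finite or infinite sequence of runs on the same release, provided that their losses and iteration numbers are chosen without further access to the data.
\end{theorem}
\pf Since $\|w\|_1\le1$, replacing one sample of Agent $i$ moves $h_i$ by at most $2/D$ in $\ell_1$ norm. The density of $\breve h_i$ therefore changes by a factor of at most $e^\eps$, and the other releases are unaffected. All remaining variables are functions of the releases and of randomness independent of the data. Conditioning on that randomness proves the claim. \done

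\subsection{Trade-off between privacy and convergence}
We now show that the exponent in \eqref{e:psi} cannot be improved.
\begin{theorem}\label{th:low}
There are $c>0$ and $M_0$, depending only on $r,\tau$, with the following property. In each case below, there exist a loss common to all agents and datasets that satisfy Assumption~\ref{a2} with $\Delta\le L_2^2/L_1$ and for which the stated bound holds.

(i) For any $\eps$-LDP protocol, $\E\|\nabla F(\hat x)\|\ge cL_2/M$, with $d=1$.

(ii) For any loss-oblivious $\eps$-LDP protocol, with any number of steps, $\E\|\nabla F(\hat x)\|\ge cL_2M^{-2\tau/r}$, with $d=1$.

(iii) Let $r>2\tau$, $M\ge M_0$ and $D\le M^{\tau/r}$. For any one-round $\eps$-LDP protocol, whose messages may depend on the loss, $\E\|\nabla F(\hat x)\|\ge cL_2M^{-2\tau/r}$, with $d\le CD\ln(eM)$.
\end{theorem}
\pf See Appendix~\ref{apE}. \done

For comparison, we record the barrier for uniform approximation. For one agent it is known \cite{bsv,dhz}, and a standard argument gives it for all $n$.
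\begin{proposition}\label{prop}
Let an $\eps$-LDP protocol output a finite signed measure $\hat\nu$ on $[0,1]^r$, and let $\nu$ be the empirical measure of all samples. For some datasets, $\E\sup_\varphi|\int\varphi\,d(\hat\nu-\nu)|\ge cL_2M^{-\tau/r}$, where $\varphi$ ranges over the scalar functions satisfying the bounds in Assumption~\ref{a2}(ii).
\end{proposition}
\pf See Appendix~\ref{apE}. \done

Fix $\bar\Delta\ge L_2^2/L_1$. For a class $\mathcal A$ of protocols, let $\mathcal E(\mathcal A)=\inf_{\mathcal A}\sup\E\|\nabla F(\hat x)\|$, where the supremum is over all $d$, losses and datasets satisfying Assumption~\ref{a2} with $\Delta\le\bar\Delta$.
\begin{corollary}\label{cor}
Under Assumption~\ref{a1},
\[
cL_2M^{-\min\{1,2\tau/r\}}\le\mathcal E(\mathcal A)\le CL_2\psi\le CL_2\Lambda^{7/2}M^{-\min\{1,2\tau/r\}}
\]
for each of the following classes $\mathcal A$:

(i) all loss-oblivious $\eps$-LDP protocols;

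(ii) all $\eps$-LDP protocols, or all one-round ones, if $r\le2\tau$;

(iii) all one-round $\eps$-LDP protocols, if $r>2\tau$, $M\ge M_0$ and $D\le M^{\tau/r}$.
\end{corollary}
\pf Algorithm~\ref{alg1} belongs to each class by Theorem~\ref{th:priv}. Theorem~\ref{th:conv}(i) with an even $K\ge\max\{p,L_1\bar\Delta/(L_2\psi)^2\}$ gives the upper bound. Theorem~\ref{th:low} gives the lower bound. \done
\begin{remark}
For $r\le2\tau$, one release made before the loss is known is, up to logarithms, as good as any interactive protocol. The instances in Theorem~\ref{th:low}(i) and (ii) are quadratics of curvature $L_1$. Using curvature $\mu$ there shows that the floor in Theorem~\ref{th:conv}(ii) is also optimal up to logarithms among loss-oblivious protocols.
\end{remark}

\section{Examples}\label{s4}
The examples are analytic, and no numerical experiments are reported.
\subsection{Effect of adaptivity}
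In Theorem~\ref{th:track}, take $d=B=1$ and $h=0$, and suppose that each query $G$ is answered by $GY$. The $p$ coordinate queries reveal $Y$, after which one can ask $G=Y^\top/\|Y\|$ repeatedly. For $K\ge2p$, the average mean square error is at least $p\sigma^2/2$. Against every strategy, Algorithm~\ref{alg2} keeps it below \eqref{e:track}.
\subsection{Comparison with synthetic data}
Let $\tau=1$, $D=1$ and $\eps=1$, so that $M=\sqrt n$. For $r\ge2$, a private measure has uniform error at least of order $n^{-1/(2r)}$, while the one-round minimax rate for stationarity is $n^{-1/r}$ up to logarithms. For planar data, the improvement is from $n^{-1/4}$ to $n^{-1/2}$, and interaction can gain only logarithmic factors beyond that.

\section{Conclusion}\label{s5}
For gradients that are Lipschitz in the model and H\"older in data from $[0,1]^r$, one Laplace release per agent supports arbitrarily many iterations in any model dimension, with error $M^{-\min\{1,2\tau/r\}}$ up to logarithms. The reason is that a single Gaussian observation can be reused adaptively at a logarithmic cost in average error. The rate is minimax up to logarithms for the classes in Corollary~\ref{cor}. We have not determined the exact logarithmic factors, or the rate of one-round protocols that know the loss when $r>2\tau$ and $D>M^{\tau/r}$. The constants may be exponential in $r$, and the rate itself is slow when $r$ is much larger than $\tau$.

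\appendices
\section{Useful lemmas}\label{apA}
\begin{alemma}\label{l:fis}
Let $\Gamma'=\Gamma-A^\top A$ be positive definite and $R\sim\mathcal N(\Gamma h,\Gamma)$. Given $R$, draw $b\sim\mathcal N(A\Gamma^{-1}R,I-A\Gamma^{-1}A^\top)$, and put $R'=R-A^\top b$. Then $b\sim\mathcal N(Ah,I)$ and $R'\sim\mathcal N(\Gamma'h,\Gamma')$, and they are independent.
\end{alemma}
\pf The matrix $I-A\Gamma^{-1}A^\top$ is positive definite by the Schur complement criterion. The pair $(R,b)$ is jointly Gaussian, with $\E b=Ah$, $\mathrm{Cov}(b)=I$ and $\mathrm{Cov}(R,b)=A^\top$. Hence $\E R'=\Gamma'h$, $\mathrm{Cov}(R')=\Gamma'$ and $\mathrm{Cov}(R',b)=0$. \done

\begin{alemma}[cf.\ \cite{lw}]\label{l:ls}
For $k=0,\dots,K-1$, let $A_k$ be a bounded matrix determined by the past, and let $b_k\sim\mathcal N(A_kh,I)$ conditionally on the past. Put $V_k=H^{-2}I+\sum_{l\le k}A_l^\top A_l$ and $\hat h_k=V_k^{-1}\sum_{l\le k}A_l^\top b_l$. If $\|h\|\le H$, then
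\[
\sum_{k=0}^{K-1}\E\|A_k(\hat h_k-h)\|^2\le1+2\,\E\ln\det(H^2V_{K-1}).
\]
\end{alemma}
\pf Let $e_k=\hat h_k-h$, $e_{-1}=-h$ and $V_{-1}=H^{-2}I$. Then $V_ke_k=V_{k-1}e_{k-1}+A_k^\top(b_k-A_kh)$. The conditional mean $\bar e$ of $e_k$ thus satisfies $V_k\bar e=V_{k-1}e_{k-1}$. With $X=A_kV_k^{-1}A_k^\top$,
\[
\E\big[\|A_ke_k\|^2+e_k^\top V_ke_k\mid\text{past}\big]=\|A_k\bar e\|^2+\bar e^\top V_k\bar e+\tr X^2+\tr X.
\]
Expanding $(e_{k-1}-\bar e)^\top V_{k-1}(e_{k-1}-\bar e)\ge0$ gives
\[
e_{k-1}^\top V_{k-1}e_{k-1}\ge2\bar e^\top V_k\bar e-\bar e^\top V_{k-1}\bar e=\bar e^\top V_k\bar e+\|A_k\bar e\|^2.
\]
Since $0\preceq X\preceq I$ and $1-t\le-\ln t$, we have $\tr X^2\le\tr X=\tr(I-V_k^{-1}V_{k-1})\le\ln\det V_k-\ln\det V_{k-1}$. Take expectations, sum over $k$, and use $e_{-1}^\top V_{-1}e_{-1}\le1$. \done

\begin{alemma}[cf.\ \cite{kv} for part (i)]\label{l:inf}
Run an $\eps$-LDP protocol with fixed losses in two experiments. In each, all samples are independent and have finitely supported laws. Suppose that the two laws of each sample are within total variation distance $t$, where $2D\eps t\le1$. Let $\PP,\PP'$ be the laws of the transcript.

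(i) If the experiments differ for only one agent, then $|\ln(d\PP/d\PP')|\le2D\eps t$.

(ii) In general, $\KL(\PP\|\PP')\le12M^2t^2$.
\end{alemma}
\pf Only finitely many datasets occur. Dominate the law of each message by its average over these datasets. The transcript then has a density that is a product of $n$ factors, the $i$-th of which involves the data only through $\mathcal D_i$.

(i) Change the law of one sample at a time. Let $\pi(\xi)$ be the density of a transcript when that sample equals $\xi$ and the others are averaged out. For almost every transcript, $\max\pi\le e^\eps\min\pi$. The average of $\pi$ therefore changes by at most $t(e^\eps-1)\min\pi\le2\eps t\min\pi$, that is, by a factor of at most $e^{2\eps t}$. There are $D$ such changes.

(ii) By independence, the densities of $\PP$ and $\PP'$ are $\prod_i\pi_i$ and $\prod_i\pi_i'$, where each factor is averaged over its agent's data. Thus $\KL(\PP\|\PP')=\sum_i\E_\PP\ln(\pi_i/\pi_i')=\sum_i\KL(\PP\|\PP^i)$, where $\PP^i$ is obtained by switching only Agent $i$ to the second experiment. By (i), $\KL(\PP\|\PP^i)\le\chi^2(\PP\|\PP^i)\le(e^{2D\eps t}-1)^2\le12D^2\eps^2t^2$, because $(e^a-1)^2\le3a^2$ on $[0,1]$. \done

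\begin{alemma}[Enflo's and Poincar\'e's inequalities, cf.\ \cite{enflo}]\label{l:cube}
Let $U$ map $\{\pm1\}^T$ to a Hilbert space. Let $f$ be uniform, and let $f^l$ be $f$ with coordinate $l$ flipped. Then both $\E\|U(f)-U(-f)\|^2$ and $4\,\E\|U(f)-\E U\|^2$ are at most $\sum_{l=1}^T\E\|U(f)-U(f^l)\|^2$.
\end{alemma}
\pf In terms of the Walsh coefficients $\hat U_I$, $I\subseteq\{1,\dots,T\}$, the three quantities are $4\sum_{|I|\text{ odd}}\|\hat U_I\|^2$, $4\sum_{I\ne\emptyset}\|\hat U_I\|^2$ and $4\sum_I|I|\,\|\hat U_I\|^2$. \done

\section{Proofs of Lemmas \ref{l:feat} and \ref{l:conv}}\label{apB}
{\bf Proof of Lemma~\ref{l:feat}.} For $j\ge0$, partition $[0,1]^r$ into nested dyadic cubes of side $2^{-j}$. In each cube place the tensor grid with relative coordinates $(a+\frac12)/(q+1)$, $a=0,\dots,q$. Let $\mathcal Z_j$ be the set of these $(q+1)^r2^{jr}$ nodes. For $z\in\mathcal Z_j$, let $w_{j,z}$ be the tensor Lagrange polynomial of $z$ on its cube, extended by zero. By scaling, $\sum_z|w_{j,z}(\xi)|\le C'$ for some $C'=C'(r,\tau)$.

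Let $\varphi=g_i(x,\cdot)$, $\mathcal I_j\varphi=\sum_z\varphi(z)w_{j,z}$ and $\mathcal I_{-1}\varphi=\varphi(0)$. On each cube of level $j$, the degree-$q$ Taylor polynomial of $\varphi$ has error at most $CL_22^{-j\tau}$. The constant does not depend on $d$, as one sees by applying Taylor's theorem to $\langle v,\varphi\rangle$ for unit vectors $v$. The operator $\mathcal I_j$ reproduces this polynomial. Also $\|\varphi(\xi)-\varphi(0)\|\le rL_2$. Hence
\begin{equation}\label{e:int}
\sup_\xi\|\varphi(\xi)-\mathcal I_{j-1}\varphi(\xi)\|\le CL_22^{-j\tau},\qquad j\ge0.
\end{equation}
Since $\mathcal I_j\mathcal I_{j-1}=\mathcal I_{j-1}$,
\[
\mathcal I_J\varphi-\varphi(0)=\sum_{j=0}^J\sum_{z\in\mathcal Z_j}\big(\varphi(z)-\mathcal I_{j-1}\varphi(z)\big)w_{j,z}.
\]
Put $\alpha_j=2^{j(r-2\tau)/3}/(C'\Sigma_J)$. Let $w$ have the coordinates $\alpha_jw_{j,z}$, and let $G_i(x)$ have the columns $(\varphi(z)-\mathcal I_{j-1}\varphi(z))/\alpha_j$, for $j\le J$ and $z\in\mathcal Z_j$. Then $N\le C2^{Jr}$, $\|w\|_1\le1$ and $G_i(x)w=\mathcal I_J\varphi-\varphi(0)$. Now \eqref{e:int} gives \eqref{e:f2} and
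\[
\|G_i(x)\|_F^2\le CL_2^2\sum_{j=0}^J2^{j(r-2\tau)}\alpha_j^{-2}\le CL_2^2\Sigma_J^3.
\]
This completes the proof. \done

{\bf Proof of Lemma~\ref{l:conv}.} By scaling, let $\sigma=1$, and let $\phi$ be the standard normal density. The function $k=\phi-\gamma^{-2}\phi''=\gamma^{-2}(\gamma^2+1-z^2)\phi$ has integral $1$ and Fourier transform $(1+t^2/\gamma^2)e^{-t^2/2}$. Its convolution with $\mathrm{Lap}(1/\gamma)$ is therefore $\phi$. The negative part of $k$ has mass
\[
\eta\le2\gamma^{-2}\int_\gamma^\infty(z^2-1)\phi(z)\,dz=2\phi(\gamma)/\gamma\le e^{-\gamma^2/2}.
\]
The density of $\mathcal K(1,\gamma)$ is $k_+/(1+\eta)$, which is at $L^1$ distance $2\eta$ from $k$. Convolution with a probability law does not increase this distance. \done

\section{Proof of Theorem \ref{th:track}}\label{apC}
We write $C_{s,k}$, $A_{s,k}$, $b_{s,k}$, $\Pi_{s,k}$ and $\hat h_{s,k}$ for the quantities computed at query $k$. The proof has four steps.

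{\bf Step 1.} We show that the precision is never exhausted. At query $k$, the increment $A_{s,k}^\top A_{s,k}$ is symmetric and vanishes on the range of $\Pi_{s,k}$. So this range and its orthogonal complement remain invariant under $Q_s$, and $Q_s$ is unchanged on the range. In particular, the range of $\Pi_{s,k}$ is nondecreasing in $k$. On the complement, the eigenvalues were below $\theta$ and increase by at most $\lambda_s\|C_{s,k}\|_F^2\le\lambda_1B^2=\theta p/K\le\theta$. By induction, $Q_s\preceq2\theta I$ at all times. Therefore
\[
\Gamma=\sigma^{-2}I-\sum_sQ_s\succeq(\sigma^{-2}-2S\theta)I=\tfrac13\sigma^{-2}I
\]
before and after every update, and the algorithm is well defined.

{\bf Step 2.} We identify the law of the measurements. Order the vectors $b_{s,k}$ as they are drawn, and let the past consist of those already drawn. The answers are functions of these vectors, and $h$ is fixed, so $A_{s,k}$ and $\Gamma$ are determined by the past. Initially $R\sim\mathcal N(\Gamma h,\Gamma)$. By Lemma~\ref{l:fis} and induction, this remains the conditional law of $R$ given the past, and $b_{s,k}\sim\mathcal N(A_{s,k}h,I)$ given the past.

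Let $\rho_s$ be the rank of the final $Q_s$, and put $\mathsf L=\ln(1+H^2/\sigma^2)$. Since $Q_s\preceq2\theta I\preceq\sigma^{-2}I$, we have $\ln\det(I+H^2Q_s)\le\rho_s\mathsf L$. Lemma~\ref{l:ls} applied to layer $s$ gives
\begin{equation}\label{e:layer}
\sum_{k=0}^{K-1}\E\|C_{s,k}(\hat h_{s,k}-h)\|^2\le\lambda_s^{-1}(1+2\mathsf L\,\E\rho_s).
\end{equation}

{\bf Step 3.} We bound the ranks. Let $\omega_s=\sum_k\|C_{s,k}\|_F^2$, so that $\tr Q_s\le\lambda_s\omega_s$ at all times. Line 4 splits $W$ into two parts that are orthogonal in the Frobenius inner product. Hence $\sum_s\omega_s\le KB^2$.

Let $\mathcal U_s$ be the range of $\Pi_{s,K-1}$. Then $\dim\mathcal U_s\le\lambda_s\omega_s/\theta$. For $s<S$, we claim that the range of $Q_{s+1}$ always lies in $\mathcal U_s$. Suppose this holds before query $k$. The rows of the matrix $W$ entering layer $s+1$ lie in the range of $\Pi_{s,k}$, hence in $\mathcal U_s$ by Step 1. The range of $\Pi_{s+1,k}$ lies in that of $Q_{s+1}$, hence in $\mathcal U_s$ too. So the rows of $C_{s+1,k}=W(I-\Pi_{s+1,k})$ lie in $\mathcal U_s$, which proves the claim by induction.

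Thus $\rho_{s+1}/\lambda_{s+1}\le2\omega_s/\theta$, while $\rho_1/\lambda_1\le p/\lambda_1=KB^2/\theta$. Moreover, $p<2^{S-1}\le2p$ gives $\theta/2\le\lambda_SKB^2<\theta$. Consequently,
\begin{equation}\label{e:sums}
\sum_{s=1}^S\frac{\rho_s}{\lambda_s}\le\frac{3KB^2}\theta,\qquad\sum_{s=1}^S\frac1{\lambda_s}\le\frac2{\lambda_S}\le\frac{4KB^2}\theta.
\end{equation}

{\bf Step 4.} Since $\tr Q_S\le\lambda_SKB^2<\theta$, we have $\Pi_{S,k}=0$ for all $k$. Hence $G^{(k)}=\sum_sC_{s,k}$ and $\hat g_k-G^{(k)}h=\sum_sC_{s,k}(\hat h_{s,k}-h)$. The Cauchy--Schwarz inequality, \eqref{e:layer} and \eqref{e:sums} give
\[
\sum_{k=0}^{K-1}\E\|\hat g_k-G^{(k)}h\|^2\le S\,\frac{KB^2}\theta(4+6\mathsf L)\le18K\sigma^2B^2S^2(1+\mathsf L),
\]
which implies \eqref{e:track}. \done

\section{Proof of Theorem \ref{th:conv}}\label{apD}
{\bf Step 1.} Let $e_k=y_k-\nabla F(x_k)$. We prove that
\begin{equation}\label{e:avg}
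\frac1K\sum_{k=0}^{K-1}\E\|e_k\|^2\le CL_2^2\psi^2.
\end{equation}
Let $h$ be the stacked vector $(h_1,\dots,h_n)$, so that $\|h\|\le\sqrt n=H$. By \eqref{e:f1} and \eqref{e:f2}, the vector $\nabla F(x)-\bar g(x)$ has norm at most $C_0L_2$ and is within $C_0L_22^{-J\tau}$ of $G(x)h$. Since the projection is nonexpansive,
\begin{equation}\label{e:ek}
\|e_k\|\le\min\big\{2C_0L_2,\ \|\hat g_k-G(x_k)h\|+C_0L_22^{-J\tau}\big\}.
\end{equation}
If $M<\Lambda^2$, then $\psi\ge1$ and \eqref{e:avg} follows. So let $\tilde M=M/\Lambda^2\ge1$.

By Lemma~\ref{l:conv}, the law of $Y$ is within total variation distance $pe^{-\gamma^2/2}\le M^{-2}$ of $\mathcal N(h,\sigma^2I)$. By the first bound in \eqref{e:ek}, replacing $Y$ by an exactly Gaussian vector changes the left side of \eqref{e:avg} by at most $4C_0^2L_2^2/M^2$. After this replacement Theorem~\ref{th:track} applies, because $x_k$ is a function of the earlier answers.

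By \eqref{e:par}, $2^{Jr}\le2^rM^2$, so $p\le CnM^2$. Also $M\le nD$ and $H^2/\sigma^2\le M^2$. Thus $\log_2p+2$, $\gamma^2$ and $1+\ln(1+H^2/\sigma^2)$ are all at most $C\Lambda$. Since $\sigma^2B^2=4\gamma^2C_0^2L_2^2\Sigma_J^3/M^2$, we obtain
\[
\frac1K\sum_k\E\|e_k\|^2\le CL_2^2\big(\Sigma_J^3\tilde M^{-2}+2^{-2J\tau}+M^{-2}\big).
\]
If $r>2\tau$, then $\tilde M^{2/r}\le2^J\le2\tilde M^{2/r}$ and $\Sigma_J^3\le C2^{J(r-2\tau)}$, so the bracket is at most $C\tilde M^{-4\tau/r}$. If $r\le2\tau$, then $2^{-2J\tau}\le\tilde M^{-2}$, while $\Sigma_J\le C$ for $r<2\tau$ and $\Sigma_J=J+1\le C\Lambda$ for $r=2\tau$. This proves \eqref{e:avg}.

{\bf Step 2.} By Assumption~\ref{a2}(i),
\begin{equation}\label{e:desc}
F(x_{k+1})\le F(x_k)-\frac{\langle\nabla F(x_k),y_k\rangle}{L_1}+\frac{\|y_k\|^2}{2L_1}=F(x_k)-\frac{\|\nabla F(x_k)\|^2-\|e_k\|^2}{2L_1}.
\end{equation}
Hence $\sum_{k<K}\|\nabla F(x_k)\|^2\le2L_1\Delta+\sum_{k<K}\|e_k\|^2$. Keep the last $K/2$ terms on the left and use \eqref{e:avg} to get (i).

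{\bf Step 3.} Under Assumption~\ref{a3}, iterating \eqref{e:desc} gives
\[
F(x_k)-F^*\le\Big(1-\frac\mu{L_1}\Big)^k\Delta+\frac1{2L_1}\sum_{l<k}\Big(1-\frac\mu{L_1}\Big)^{k-1-l}\|e_l\|^2.
\]
The sum of the last term over $k<K$ is at most $\sum_{l<K}\|e_l\|^2/(2\mu)$. Averaging over $K/2\le k<K$ and using \eqref{e:avg} gives (ii). \done

\section{Proofs of Theorem \ref{th:low} and Proposition \ref{prop}}\label{apE}
The datasets below are random with finite support. A lower bound on the average error then holds for at least one fixed choice of datasets.

{\bf Step 1: Test functions.} Fix a smooth radial profile and let $\Psi:\R^m\to[0,1]$ be the corresponding radial function, with $\Psi(u)=1$ for $\|u\|\le1/2$ and $\Psi(u)=0$ for $\|u\|\ge3/4$. The gradient and the Hessian of $(u,v)\mapsto\Psi(u)\sin v$ have Euclidean and operator norms at most an absolute constant $C_1\ge1$, for every $m$.

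Fix a smooth $\beta:\R^r\to[0,1]$ with compact support in $(-\frac12,\frac12)^r$ and $\beta(0)=1$. For the dyadic cube of side $2^{-j}$ with center $z$, put $\beta_z(\xi)=\beta(2^j(\xi-z))$. At a fixed level these functions have disjoint supports, and all of them vanish at $\xi=0$. For any vectors $e_z$ of norm at most one, the derivatives of order $k\le q+1$ of $\sum_ze_z\beta_z$ have norm at most $C2^{jk}$. Those of order $q$ are therefore $(\tau-q)$-H\"older with constant $C2^{j\tau}$. So there is $c_1=c_1(r,\tau)\in(0,1]$ such that, with $\delta_j=c_1L_22^{-j\tau}$, the map $\delta_j\sum_ze_z\beta_z$ satisfies Assumption~\ref{a2}(ii) with constant $L_2/(1+C_1)$.

For $jr\ge2$, group the level-$j$ centers in the left half of the cube, where the first coordinate is below $1/2$, into $T=2^{jr-2}$ pairs $(z_l^+,z_l^-)$. For $f\in\{\pm1\}^T$, define
\[
\varphi_f=\delta_j\sum_{l=1}^Tf_l(\beta_{z_l^+}-\beta_{z_l^-}),\qquad\nu_f=\text{the uniform law on }\{z_l^{f_l}:l=1,\dots,T\}.
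\]
Then $\varphi_f=\delta_j$ on the support of $\nu_f$, $\varphi_f=-\delta_j$ on the support of $\nu_{-f}$, and $\TV(\nu_f,\nu_{f^l})=1/T$.

{\bf Step 2: Proof of Theorem~\ref{th:low}(i).} Let $z$ be the center of the unit cube, $\ell(x,\xi)=L_1x^2/2-x\delta_0\beta_z(\xi)$ and $t=1/(14M)$. Then $\Delta\le\delta_0^2/(2L_1)$. In experiment 0, all samples equal $0$. In experiment 1, each sample independently equals $z$ with probability $t$, and $0$ otherwise. If $X$ is the fraction of samples at $z$, then $\nabla F(x)=L_1x-\delta_0X$. By Lemma~\ref{l:inf}, the transcript laws are within total variation distance $\sqrt{12}/14<1/4$.

Let $\mathcal B=\{L_1\hat x\le\delta_0t/4\}$. If $\mathbb P_0(\mathcal B)<3/4$, the expected error in experiment 0 is at least $\delta_0t/16$. Otherwise $\mathbb P_1(\mathcal B)\ge1/2$. By privacy, conditioning on one given sample being $z$ leaves $\mathcal B$ with probability at least $e^{-1}\mathbb P_1(\mathcal B)$. Averaging over the samples gives $\E_1[X\mathbf 1_{\mathcal B}]\ge te^{-1}\mathbb P_1(\mathcal B)$. Hence
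\[
\E_1|\nabla F(\hat x)|\ge\delta_0\E_1[(X-t/4)\mathbf 1_{\mathcal B}]\ge\tfrac12(e^{-1}-\tfrac14)\delta_0t.
\]
In both cases the error is at least $cL_2/M$.

{\bf Step 3: Proof of Theorem~\ref{th:low}(ii).} Take the least $j$ with $T\ge48M^2$, and write $\delta=\delta_j$. Then $cL_2M^{-2\tau/r}\le\delta\le CL_2M^{-2\tau/r}$. Let $\PP_f$ be the transcript law when all samples are drawn independently from $\nu_f$. It does not depend on the loss. Lemma~\ref{l:inf} gives $\mathsf H^2(\PP_f,\PP_{f^l})\le12M^2/T^2$. Lemma~\ref{l:cube}, applied to the square root of the density, gives
\[
\E_f\mathsf H^2(\PP_f,\PP_{-f})\le12M^2/T\le1/4.
\]
Fix $f$ with $\TV(\PP_f,\PP_{-f})\le1/2$, and let $\ell(x,\xi)=L_1x^2/2-x\varphi_f(\xi)$. For data from $\nu_{\varsigma f}$ with $\varsigma=\pm1$, we have $\nabla F(x)=L_1x-\varsigma\delta$ and $\Delta=\delta^2/(2L_1)$. For one of the two signs, $\varsigma\hat x\le0$ with probability at least $1/4$. For this sign, $\E|\nabla F(\hat x)|\ge\delta/4$.

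{\bf Step 4: The instance for Theorem~\ref{th:low}(iii).} Now the loss is known, so we let the data of half of the agents select the test function. This idea comes from the masked parity problem of \cite{klnrs}.

Keep $T$ and $\delta$ from Step 3, and put $m=2D\log_2T$. Read $a\in\{\pm1\}^m$ as a polynomial of degree less than $2D$ over the field with $T$ elements. Let $f_l(a)\in\{\pm1\}$ be the first bit of its value at the $l$-th field element. By polynomial interpolation, for uniform $a$, any $2D$ coordinates of $f(a)$ are independent and uniform.

Let $j'$ be the least level with at least $2m$ cubes in the right half of $[0,1]^r$, and choose $m$ pairs $(\zeta_k^+,\zeta_k^-)$ of their centers. Let $\Phi:[0,1]^r\to\R^m$ have the coordinates $\delta_{j'}(\beta_{\zeta_k^+}-\beta_{\zeta_k^-})$. Put $n'=\lfloor n/2\rfloor$. Since $n\ge(M/D)^2\ge M$, we have $n'D\ge m$ when $M_0$ is large.

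Given $a$ and $\varsigma\in\{\pm1\}$, the data are as follows. The first $n'$ agents together hold $\lfloor n'D/m\rfloor$ samples at $\zeta_k^{a_k}$ for each $k$, in a fixed order, and their other samples equal $0$. The remaining agents draw their samples independently from $\nu_{\varsigma f(a)}$. The average of $\varphi_{f(a)}$ over all samples is then $\varsigma\vartheta\delta$, where $\vartheta=1-n'/n\in[\frac12,1]$. The average of $\Phi$ is $\kappa a$, where
\[
\kappa=\frac{\delta_{j'}\lfloor n'D/m\rfloor}{nD}\in\Big[\frac{\delta_{j'}}{6m},\frac{\delta_{j'}}{2m}\Big].
\]
We have $\kappa\ge cL_2m^{-1-\tau/r}$ and $m\le CM^{\tau/r}\ln(eM)$. Because $1+\tau/r<2$, a large $M_0$ ensures
\begin{equation}\label{e:sep}
2(1+C_1)\delta\le\kappa.
\end{equation}

Let $d=m+1$, and write $x=(2\kappa/L_1)(u,v)$ with $u\in\R^m$ and $v\in\R$. Define the following loss, which does not depend on $a$ or $\varsigma$:
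\[
\ell(x,\xi)=\frac{2\kappa}{L_1}\Big[\frac\kappa2(\|u\|^2+v^2)-\langle u,\Phi(\xi)\rangle-\sin v\sum_{a'\in\{\pm1\}^m}\Psi(u-a')\varphi_{f(a')}(\xi)\Big].
\]
Near any $u$, at most one term of the sum is nonzero. The gradient $\nabla_x\ell$ equals the gradient of the bracket in $(u,v)$, so Assumption~\ref{a2}(ii) follows from Step 1. The Hessian in $x$ has norm at most $L_1(\kappa+C_1\delta)/(2\kappa)\le L_1$. Also $F(0)=0$, and the averaged bracket is at least $-\kappa m/2-\delta$. Since $\delta\le\kappa\le L_2/(2m)$, this gives $\Delta\le(\kappa^2m+2\kappa\delta)/L_1\le L_2^2/L_1$.

Suppose that $\|\nabla F(x)\|<\delta/4$. The $u$-component and \eqref{e:sep} give $\kappa\|u-a\|\le(1+C_1)\delta\le\kappa/2$, so $\Psi(u-a)=1$. The $v$-component then gives $|\kappa v-\varsigma\vartheta\delta\cos v|<\delta/4$. Hence $|v|\le2\delta/\kappa\le1$, so $\cos v>1/2$ and $\varsigma\kappa v>\vartheta\delta/2-\delta/4\ge0$. We have shown that
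\begin{equation}\label{e:sign}
\|\nabla F(x)\|<\delta/4\quad\Longrightarrow\quad\varsigma v>0.
\end{equation}

{\bf Step 5: Proof of Theorem~\ref{th:low}(iii).} Condition on the shared randomness. For almost every value of it, each message remains $\eps$-private on the finitely many datasets used here. For $i>n'$, let $\PP_{i,f}$ be the law of Agent $i$'s message when its samples come from $\nu_f$, and let $\bar\PP_i$ be the average of $\PP_{i,f}$ over uniform $f\in\{\pm1\}^T$. Let $\pi(f)$ and $\bar\pi$ be their densities at a fixed message.

Lemma~\ref{l:inf}(i) gives $(\pi(f)-\pi(f^l))^2\le12D^2\eps^2T^{-2}\pi(f)^2$. By Lemma~\ref{l:cube}, $\mathrm{Var}\,\pi\le3D^2\eps^2T^{-1}(\mathrm{Var}\,\pi+\bar\pi^2)$. Since $3D^2\eps^2/T\le1/2$,
\begin{equation}\label{e:var}
\E_f(\pi(f)-\bar\pi)^2\le6D^2\eps^2\bar\pi^2/T.
\end{equation}
The law $\nu_f$ gives mass $(1\pm f_l)/(2T)$ to $z_l^\pm$. So $(\pi(f)-\bar\pi)^2$ is a polynomial of degree at most $2D$ in $f$, and \eqref{e:var} also holds for $f=\varsigma f(a)$ with $a$ uniform and $\varsigma$ fixed. Divide by $\bar\pi$, integrate over the message, and use $\KL\le\chi^2$. The messages are independent given $(a,\varsigma)$, so
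\[
\E_a\KL\Big(\bigotimes_{i>n'}\PP_{i,\varsigma f(a)}\,\Big\|\,\bigotimes_{i>n'}\bar\PP_i\Big)\le\frac{6M^2}T\le\frac18,\qquad\varsigma=\pm1.
\]
Given $a$, the messages of the first $n'$ agents do not depend on $\varsigma$. By $2\TV^2\le\KL$ and the triangle inequality, the total variation distance between the transcript laws for the two signs is at most $1/2$ on average over $a$. Thus, for uniform $a$ and $\varsigma$, the output has $\varsigma v\le0$ with probability at least $1/4$. By \eqref{e:sign}, $\E\|\nabla F(\hat x)\|\ge\delta/16$. This proves Theorem~\ref{th:low}.

{\bf Step 6: Proof of Proposition~\ref{prop}.} Take the least $j$ with $T\ge7M$, so that $\delta_j\ge cL_2M^{-\tau/r}$. Draw $f$ uniformly, and then draw all samples independently from $\nu_f$. Let $X_l$ be the fraction of samples in pair $l$, let $\hat s_l=\int(\beta_{z_l^+}-\beta_{z_l^-})\,d\hat\nu$, and let $\mathcal B_l=\{f_l\hat s_l\le0\}$. Lemma~\ref{l:inf} gives $\TV(\PP_f,\PP_{f^l})\le1/2$, so $\mathbb P(\mathcal B_l)\ge1/4$. As in Step 2, $\E[X_l\mathbf 1_{\mathcal B_l}]\ge\mathbb P(\mathcal B_l)/(eT)$. Therefore
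\[
\E\max_{f'\in\{\pm1\}^T}\Big|\int\varphi_{f'}\,d(\hat\nu-\nu)\Big|=\delta_j\sum_{l=1}^T\E|\hat s_l-f_lX_l|\ge\delta_j\sum_{l=1}^T\E[X_l\mathbf 1_{\mathcal B_l}]\ge\frac{\delta_j}{4e},
\]
which is the stated bound. \done

\begin{thebibliography}{99}
\bibitem{pu} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push--pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{dr} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.
\bibitem{cwz} J. Chen, J. Wang, and J.-F. Zhang, ``Differentially private gradient-tracking-based distributed stochastic optimization over directed graphs,'' arXiv:2501.06793, 2025.
\bibitem{lgr} A. Lowy, A. Ghafelebashi, and M. Razaviyayn, ``Private non-convex federated learning without a trusted server,'' in \emph{Proc. AISTATS}, 2023.
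\bibitem{ullman} J. Ullman, ``Private multiplicative weights beyond linear queries,'' in \emph{Proc. PODS}, 2015.
\bibitem{nt} A. Nikolov and H. Tang, ``Private online release of adaptive linear queries,'' arXiv:2611.05602, 2026.
\bibitem{ghazi} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, ``On convex optimization with semi-sensitive features,'' in \emph{Proc. COLT}, 2024.
\bibitem{bsv} M. Boedihardjo, T. Strohmer, and R. Vershynin, ``Private measures, random walks, and synthetic data,'' \emph{Probab. Theory Relat. Fields}, vol.~189, 2024.
\bibitem{hvz} Y. He, R. Vershynin, and Y. Zhu, ``Algorithmically effective differentially private synthetic data,'' in \emph{Proc. COLT}, 2023.
\bibitem{dhz} R. Ding, Y. He, and Y. Zhu, ``Minimax optimal differentially private synthetic data for smooth queries,'' arXiv:2602.01607, 2026.
\bibitem{klnrs} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol.~40, 2011.
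\bibitem{stu} A. Smith, A. Thakurta, and J. Upadhyay, ``Is interaction necessary for distributed private learning?'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2017.
\bibitem{wgsx} D. Wang, M. Gaboardi, A. Smith, and J. Xu, ``Empirical risk minimization in the non-interactive local model of differential privacy,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
\bibitem{enu} A. Edmonds, A. Nikolov, and J. Ullman, ``The power of factorization mechanisms in local and central differential privacy,'' in \emph{Proc. STOC}, 2020.
\bibitem{tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{bbns} J. B\l{}asiok, M. Bun, A. Nikolov, and T. Steinke, ``Towards instance-optimal private query release,'' in \emph{Proc. SODA}, 2019.
\bibitem{lbp} M. Lou, G. Bresler, and A. Pananjady, ``Computationally efficient reductions between some statistical models,'' arXiv:2402.07717, 2024.
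\bibitem{dfhprr} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. STOC}, 2015.
\bibitem{rz} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{wlf} Y.-X. Wang, J. Lei, and S. E. Fienberg, ``A minimax theory for adaptive data analysis,'' arXiv:1602.04287, 2016.
\bibitem{ry} D. G. Rasines and G. A. Young, ``Splitting strategies for post-selection inference,'' \emph{Biometrika}, vol.~110, 2023.
\bibitem{ldwr} J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, ``Data fission: Splitting a single data point,'' \emph{J. Amer. Statist. Assoc.}, vol.~120, 2025.
\bibitem{st} A. Smith and A. Thakurta, ``Fully adaptive composition for Gaussian differential privacy,'' arXiv:2210.17520, 2022.
\bibitem{lw} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol.~10, 1982.
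\bibitem{auer} P. Auer, ``Using confidence bounds for exploitation-exploration trade-offs,'' \emph{J. Mach. Learn. Res.}, vol.~3, 2002.
\bibitem{kv} V. Karwa and S. Vadhan, ``Finite sample differentially private confidence intervals,'' in \emph{Proc. ITCS}, 2018.
\bibitem{enflo} P. Enflo, ``On the nonexistence of uniform homeomorphisms between $L_p$-spaces,'' \emph{Ark. Mat.}, vol.~8, 1969.
\end{thebibliography}
\end{document}
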